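# On a One-Step Convergence Analysis of Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon updates a weight matrix along the polar factor of a running average of stochastic gradients. Shen et al. (2025) bounded its nonconvex convergence rate under Frobenius norm smoothness, under spectral norm smoothness, and in terms of the average curvature along the trajectory. The standard proof of such bounds expands the momentum error over the whole history of the run and estimates the resulting sums separately. In this work, we replace that calculation by a single one-step inequality for a Moreau envelope of the nuclear norm, proved by testing one candidate in a minimum. Telescoping it recovers all the nonconvex theorems of Shen et al. with their original hypotheses and constants. The argument needs no auxiliary sequence, no unrolled recursion and no geometric series. It also bounds the expected time at which Muon first reaches an approximately stationary point.

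## 1 Introduction

Training a neural network is largely a problem of optimizing weight matrices. Muon (Jordan et al., 2024) is built around this fact: it maintains a momentum matrix, sets the nonzero singular values of that matrix to one, and steps along the result. Its success in language model training has prompted many convergence analyses.

The main guarantee of Shen et al. (2025), their Theorem 4.7, bounds the average nuclear norm of the gradient of an objective that is smooth in the spectral norm. Their Theorems 4.1, 4.14 and 4.15 are companion bounds under other regularity assumptions. The work in proving these results lies in controlling the momentum error, which has two sources that call for different norms. The movement of the gradient is small in the nuclear norm, whereas sampling noise averages out in the squared Frobenius norm. The usual remedy is to solve the momentum recursion back to time zero, so that the two contributions can be collected separately.

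In this work, we show that the history is not needed. We measure the current error by its cheapest splitting into one part charged in the nuclear norm and another charged in the squared Frobenius norm. In expectation, one momentum update lowers this potential by the full nuclear norm of the error, up to exactly the drift and noise terms of the theorem. The initial potential supplies the remaining transient term. Smoothness is used only afterwards, so a single argument serves all four theorems.

## 2 Related Work

Cutkosky and Mehta (2020) analyzed normalized SGD with momentum by combining a descent inequality with an unrolled formula for the momentum error. A related separation of bias and noise appears in the analysis of Signum by Bernstein et al. (2018). Li and Hong (2025) treated Muon under Frobenius norm smoothness, and Kovalev (2025) extended the scheme of Cutkosky and Mehta to arbitrary norms. Shen et al. (2025) organize the same separation around an auxiliary noiseless momentum sequence. More recently, Tao et al. (2026) obtained bounds under a matrix variance assumption, again by estimating the accumulated noise sum. The shortest earlier route we know to the theorems below is the Cutkosky–Mehta argument written in the nuclear norm, and we use it as our benchmark.

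Compared to these works, we keep the standard descent inequality, the alignment inequality (4) and the error recursion (5). Our contribution is Lemma 4.1, which replaces the subsequent analysis of that recursion. Its splitting of the error descends from the bias–noise separation above, but it depends on the current error alone.

**One-step estimates for momentum.** Nagashima and Iiduka (2026) apply the triangle inequality directly to the error recursion. This is short, but their noise term does not vanish as $\beta\to1$, so their rates require large batches. Pethick et al. (2025) use a recursion for the squared Euclidean error. Under spectral norm smoothness, converting such an estimate to the nuclear norm puts an extra dimension factor on the smoothness term. Demidovich et al. (2026) use a potential with a squared tracking error for a deterministic variant of Muon. Aolaritei et al. (2026) use supermartingales to build stopping certificates under Frobenius norm smoothness.

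**Moreau envelopes as potentials.** Our potential is a multiple of the envelope of Moreau (1965) applied to the nuclear norm, that is, a Huber function of the singular values. Chen et al. (2020) used envelopes of a squared norm as Lyapunov functions for contractive stochastic approximation, and the idea of using an envelope as a potential is borrowed from them. We smooth the unsquared norm, which gives the first-moment bound with the required constants. We have not seen it applied to the momentum error before.

## 3 Preliminaries

**Notation.** Matrices lie in $\mathbb R^{m\times n}$, with $r=\min\{m,n\}$ and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The nuclear, spectral and Frobenius norms satisfy
$$|\langle A,A'\rangle|\le\|A\|_*\|A'\|_{\rm op},\qquad \|A\|_*\le\sqrt r\,\|A\|_{\rm F},\qquad \|A\|_{\rm F}\le\sqrt r\,\|A\|_{\rm op}.$$
If $A=USV^\top$ is a compact singular value decomposition, put $\operatorname{polar}(A)=UV^\top$, with $\operatorname{polar}(0)=0$. Then $\|\operatorname{polar}(A)\|_{\rm op}\le1$ and $\langle A,\operatorname{polar}(A)\rangle=\|A\|_*$.

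### 3.1 Optimization problem

The objective $f(W)=\mathbb E_\xi f(W;\xi)$ is continuously differentiable and has a finite infimum $f^*$. The starting point $W_0$ is fixed, and $\Delta=f(W_0)-f^*$. Each result states which of the following assumptions it uses.

**Assumption 3.1 (Frobenius norm smoothness).** For all $W,W'$, $\ \|\nabla f(W)-\nabla f(W')\|_{\rm F}\le L\|W-W'\|_{\rm F}$.

**Assumption 3.2 (Spectral norm smoothness).** For all $W,W'$, $\ \|\nabla f(W)-\nabla f(W')\|_*\le L_*\|W-W'\|_{\rm op}$.

**Assumption 3.3 (Bounded third derivative).** The function $f$ is three times differentiable, and $|\nabla^3f(W)[A_1,A_2,A_3]|\le s\|A_1\|_{\rm F}\|A_2\|_{\rm F}\|A_3\|_{\rm F}$ for all $W,A_1,A_2,A_3$.

**Assumption 3.4 (Bounded variance).** For all $W$, $\ \mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_{\rm F}^2\le\sigma^2$.

### 3.2 Muon

> **Algorithm 1 (Muon).** Given $W_0$, stepsize $\eta>0$, momentum $\beta\in[0,1)$ and batch size $B$, repeat for $t=0,1,\dots$
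> 1. Draw fresh independent samples and form $G_t=\frac1B\sum_{i=1}^B\nabla f(W_t;\xi_{t,i})$.
> 2. Set $M_t=\beta M_{t-1}+(1-\beta)G_t$, except that $M_0=G_0$.
> 3. Set $O_t=\operatorname{polar}(M_t)$ and $W_{t+1}=W_t-\eta O_t$.

We write $g_t=\nabla f(W_t)$ for the gradient, $X_t=M_t-g_t$ for the momentum error and $Z_t=G_t-g_t$ for the noise. The symbol $\mathbb E_t$ denotes conditioning on batches $0,\dots,t$, which determine $X_t$, $O_t$, $W_{t+1}$ and $g_{t+1}$. Define
$$\nu=\sigma\sqrt{\frac rB},\qquad \kappa=\nu\sqrt{\frac{1-\beta}{1+\beta}},\qquad\text{so that}\quad(1-\beta)^2\nu^2=(1-\beta^2)\kappa^2 .$$
Under Assumption 3.4, $\mathbb E_tZ_{t+1}=0$ and $r\,\mathbb E_t\|Z_{t+1}\|_{\rm F}^2\le\nu^2$. The same holds unconditionally for $X_0=Z_0$. Since $\|W_t-W_0\|_{\rm op}\le t\eta$, all expectations at a fixed time are finite.

## 4 Convergence Analysis of Muon

This section first gives a bound that assumes no Lipschitz condition, and then specializes it. The proofs are in Appendices A and B.

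For $\kappa>0$, define the potential
$$\Phi(X)=\min_{N\in\mathbb R^{m\times n}}\left\{\frac{\|X-N\|_*}{1-\beta}+\frac{r\|N\|_{\rm F}^2}{2\kappa(1-\beta^2)}\right\}.\tag{1}$$
Multiplying a matrix by $\beta$ removes the fraction $1-\beta$ of its norm and the fraction $1-\beta^2$ of its squared norm, which explains the denominators. The minimum is attained by coercivity, and $\Phi$ is Lipschitz by the triangle inequality. Taking $N=0$ shows that $0\le\Phi(X)\le\|X\|_*/(1-\beta)$.

**Lemma 4.1.** *Let $X,A$ be fixed matrices, and let $Z$ be a random matrix with $\mathbb EZ=0$ and $r\,\mathbb E\|Z\|_{\rm F}^2\le\nu^2$. Then $X'=\beta(X+A)+(1-\beta)Z$ satisfies*
$$\mathbb E\,\Phi(X')\le\Phi(X)-\|X\|_*+\kappa+\frac{\beta}{1-\beta}\|A\|_* .$$

All the theorems below share the same two noise terms, which we abbreviate as
$$S_T=2\kappa+\frac{2\nu}{(1-\beta)T}=\frac{2\sigma\sqrt{r(1-\beta)}}{\sqrt{(1+\beta)B}}+\frac{2\sigma\sqrt r}{(1-\beta)T\sqrt B}.$$

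**Theorem 4.2.** *Suppose Assumption 3.4 holds. For every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|_*\le\frac1T\sum_{t=0}^{T-1}\mathbb E\langle g_t,O_t\rangle+\frac{2\beta}{(1-\beta)T}\sum_{t=0}^{T-2}\mathbb E\|g_t-g_{t+1}\|_*+S_T .$$

Each summand on the right concerns a single step and can be bounded by calculus along that step.

### 4.1 Frobenius norm smoothness

The first specialization is Theorem 4.1 of Shen et al.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.4 hold. For every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le\frac{\mathbb E[f(W_0)-f(W_T)]}{T\eta}+\frac{rL\eta}2+\frac{2r\eta\beta L}{1-\beta}+S_T .$$

It is the case $L_*=rL$ of the next result.

### 4.2 Spectral norm smoothness

The main result, Theorem 4.7 of Shen et al., is recovered term for term.

**Theorem 4.4.** *Suppose Assumptions 3.2 and 3.4 hold. For every $T\ge1$, Algorithm 1 satisfies*
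$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le\frac{\mathbb E[f(W_0)-f(W_T)]}{T\eta}+\frac{L_*\eta}2+\frac{2\eta\beta L_*}{1-\beta}+S_T .$$

Because Lemma 4.1 holds from every state, it can also be summed up to a random time.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $\epsilon,\sigma,L_*>0$ and $B=1$, and put*
$$1-\beta=\min\Big\{1,\frac{\epsilon^2}{64r\sigma^2}\Big\},\qquad\eta=\frac{(1-\beta)\epsilon}{8L_*},\qquad T_\epsilon=\frac1{1-\beta}\Big(\frac{16L_*\Delta}{\epsilon^2}+\frac{4\sigma\sqrt r}{\epsilon}\Big).$$

1. ***Fixed horizon.*** *If $T\ge T_\epsilon$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*\le\epsilon$.*
2. ***Hitting time.*** *The time $\tau=\inf\{t\ge0:\|\nabla f(W_t)\|_*\le\epsilon\}$ satisfies $\mathbb E\tau\le T_\epsilon$.*

As $\epsilon\to0$, part 1 gives the known complexity $O(rL_*\sigma^2\Delta\epsilon^{-4})$. Part 2 does not follow from Markov's inequality applied to Theorem 4.4, because the bound there does not tend to zero as $T\to\infty$.

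#### 4.2.1 Comparison with the unrolling proof

The benchmark argument first solves the error recursion:
$$X_t=\beta^tZ_0+(1-\beta)\sum_{i=1}^t\beta^{t-i}Z_i+\sum_{i=0}^{t-1}\beta^{t-i}(g_i-g_{i+1}).\tag{2}$$
It then estimates the three pieces and sums over $t$. Our proof never forms (2). The table shows what replaces each estimate.

| Contribution | Proof through (2) | Proof through (1) |
|---|---|---|
| Initial error | The series $\sum_t\beta^t$ | The choice $N=0$ |
| Noise | Orthogonality of all pairs $Z_i,Z_j$, Jensen's inequality, and the series $\sum_k\beta^{2k}$ | The variance of one batch and one completed square |
| Gradient movement | A triangle inequality over the history and the series $\sum_k\beta^k$ | A two-term triangle inequality |
| Non-uniform movement | An exchange of two sums | No further step |

The cost is the one definition (1). The earlier proof was already elementary and about a page long, so the saving is in the number of steps. Three estimates on the whole trajectory become one computation with a single random matrix, and nothing is lost in the constants.

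### 4.3 Without a uniform smoothness constant

Following Shen et al., measure curvature along the trajectory by
$$J_t=\nabla^2f(W_t)[O_t,O_t],\qquad\hat J_t=\nabla^2f(W_t)[\operatorname{polar}(g_t-g_{t+1}),O_t],$$
and set $J=\frac1T\sum_{t=0}^{T-1}J_t$ and $\hat J=\frac1T\sum_{t=0}^{T-2}\hat J_t$. These quantities may have either sign.

**Theorem 4.6.** *Suppose Assumptions 3.3 and 3.4 hold. For every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le\frac{\mathbb E[f(W_0)-f(W_T)]}{T\eta}+\frac{\eta\,\mathbb EJ}2+\frac{2\eta\beta\,\mathbb E\hat J}{1-\beta}+S_T+sr^{3/2}\eta^2\Big(\frac16+\frac\beta{1-\beta}\Big).$$

The case $\beta=\sigma=0$ is Theorem 4.14 of Shen et al. To obtain their Theorem 4.15, bound the first numerator by $\Delta$ and both curvature averages by $J^*=\max\{\mathbb EJ,\mathbb E\hat J\}$. Their remainder $O(sr^{3/2}\eta^2/(1-\beta))$ then holds with constant $1$.

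#### 4.3.1 Comparison with the original proof

Shen et al. repeat the momentum analysis for this theorem, and two of their steps need additional justification. First, they expand each gradient coordinate with its own intermediate point, so the resulting array need not be a third derivative at any one point. Second, they enlarge the geometric weights multiplying $\mathbb E\hat J_t$, whose sign is not known.

Both points can be repaired, and neither arises here. Theorem 4.2 already carries the final weights, and one scalar Taylor expansion bounds both of its sums.

## 5 Conclusions and future directions

We have derived the nonconvex guarantees of Shen et al. from a one-step inequality for the potential (1), with the same constants and an additional hitting time bound. Their star-convex results concern the deterministic method without momentum and are not revisited here. Natural next questions are whether a time-varying envelope handles data-dependent momentum schedules, and whether an exponential version of Lemma 4.1 gives equally short high-probability bounds.

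## References

- L. Aolaritei, B. Dupuis, M. Haddouche and P. Rebeschini. Trajectory-adaptive stopping rules for Muon and its variants. arXiv:2612.39558, 2026.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874, 2020.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020. arXiv:2002.03305.
- Y. Demidovich, A. Chakraborty, G. Malinovsky, A. Nedić and P. Richtárik. Distance-aware Muon: Adaptive step scaling for normalized optimization. arXiv:2605.18999, 2026.
- K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
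- J. Li and M. Hong. A note on the convergence of Muon and further. arXiv:2502.02900, 2025.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93:273–299, 1965.
- S. Nagashima and H. Iiduka. Improved convergence rates of Muon optimizer for nonconvex optimization. arXiv:2601.19400, 2026.
- T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls and V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
- W. Shen, R. Huang, M. Huang, C. Shen and J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025. Theorem numbers refer to the TMLR version (2026).
- H. Tao, D. Yu, D. Zou and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

# Appendix

Appendix A proves the one-step lemma, and Appendix B deduces the convergence results. The complete proof of the main theorem consists of A, B.1 and B.2. No result from the references is used.

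## A Lemmas

**Proof of Lemma 4.1.** Let $N$ attain the minimum defining $\Phi(X)$. Put $a=\|X-N\|_*$ and $b=\sqrt r\,\|N\|_{\rm F}$, so that $\|X\|_*\le a+b$.

In the minimum defining $\Phi(X')$, try $N'=\beta N+(1-\beta)Z$. Since $X'-N'=\beta(X-N+A)$ and $\mathbb EZ=0$,
$$\|X'-N'\|_*\le\beta a+\beta\|A\|_*,\qquad r\,\mathbb E\|N'\|_{\rm F}^2\le\beta^2b^2+(1-\beta^2)\kappa^2 .$$
Substituting into (1) gives
$$\mathbb E\,\Phi(X')-\Phi(X)\le\frac{\beta\|A\|_*}{1-\beta}-a+\frac{\kappa^2-b^2}{2\kappa}=\frac{\beta\|A\|_*}{1-\beta}+\kappa-(a+b)-\frac{(b-\kappa)^2}{2\kappa}.\tag{3}$$
Drop the square and use $a+b\ge\|X\|_*$. ∎

## B Nonconvex

### B.1 Proof of Theorem 4.2

We may assume $\sigma>0$. If Assumption 3.4 holds with $\sigma=0$, it holds with every positive $\sigma$, and we let $\sigma\downarrow0$ in the conclusion.

Since $\|M_t\|_*=\langle g_t+X_t,O_t\rangle$ and $\|O_t\|_{\rm op}\le1$,
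$$\|g_t\|_*\le\|M_t\|_*+\|X_t\|_*\le\langle g_t,O_t\rangle+2\|X_t\|_* .\tag{4}$$
The momentum update reads
$$X_{t+1}=\beta(X_t+g_t-g_{t+1})+(1-\beta)Z_{t+1}.\tag{5}$$
Apply Lemma 4.1 under $\mathbb E_t$, with $A=g_t-g_{t+1}$, to bound $\|X_t\|_*$ in (4):
$$\|g_t\|_*\le\langle g_t,O_t\rangle+2\kappa+2\Phi(X_t)-2\,\mathbb E_t\Phi(X_{t+1})+\frac{2\beta}{1-\beta}\|g_t-g_{t+1}\|_* .\tag{6}$$
Inequality (6) also holds with its last two terms deleted, by the lemma with $A=Z=0$ and the fact that $\Phi\ge0$. Use that form for $t=T-1$, and use (6) for $t\le T-2$.

Take expectations and add. The potentials telescope to
$$2\,\mathbb E\,\Phi(X_0)\le\frac{2\,\mathbb E\|Z_0\|_*}{1-\beta}\le\frac{2\nu}{1-\beta}.$$
Dividing by $T$ proves the theorem. ∎

### B.2 Proof of Theorems 4.3 and 4.4

The fundamental theorem of calculus gives
$$\langle g_t,O_t\rangle=\frac{f(W_t)-f(W_{t+1})}\eta+\frac1\eta\int_0^\eta\langle g_t-\nabla f(W_t-uO_t),O_t\rangle\,du.\tag{7}$$
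Under Assumption 3.2, $\|g_t-\nabla f(W_t-uO_t)\|_*\le L_*u$ for $u\ge0$. Hence
$$\langle g_t,O_t\rangle\le\frac{f(W_t)-f(W_{t+1})}\eta+\frac{L_*\eta}2,\qquad\|g_t-g_{t+1}\|_*\le L_*\eta.\tag{8}$$
Inserting (8) into Theorem 4.2 proves Theorem 4.4.

Under Assumption 3.1,
$$\|\nabla f(W)-\nabla f(W')\|_*\le\sqrt r\,L\|W-W'\|_{\rm F}\le rL\|W-W'\|_{\rm op}.$$
So Theorem 4.4 applies with $L_*=rL$, which is Theorem 4.3. ∎

### B.3 Proof of Corollary 4.5

The chosen parameters satisfy
$$2\kappa\le\frac\epsilon4,\qquad\frac{L_*\eta}2+\frac{2\eta\beta L_*}{1-\beta}\le\frac{2L_*\eta}{1-\beta}=\frac\epsilon4,\qquad\frac\Delta\eta+\frac{2\nu}{1-\beta}=\frac{\epsilon T_\epsilon}2 .$$
Part 1 therefore follows from Theorem 4.4.

For part 2, let $\mathcal V_t=(f(W_t)-f^*)/\eta+2\Phi(X_t)\ge0$. By (6) and (8),
$$\mathbb E_t\mathcal V_{t+1}\le\mathcal V_t-\|g_t\|_*+\frac\epsilon2 .$$
The event $\{\tau>t\}$ is determined by batches $0,\dots,t$, contains $\{\tau>t+1\}$, and implies $\|g_t\|_*>\epsilon$. Consequently,
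$$\frac\epsilon2\,\mathbb P(\tau>t)\le\mathbb E[\mathcal V_t\mathbf 1_{\tau>t}]-\mathbb E[\mathcal V_{t+1}\mathbf 1_{\tau>t+1}].$$
Summing over $t\ge0$ gives $\frac\epsilon2\,\mathbb E\tau\le\mathbb E\mathcal V_0\le\frac\epsilon2T_\epsilon$. ∎

### B.4 Proof of Theorem 4.6

Fix a trajectory, a time $t$ and a matrix $Q$ with $\|Q\|_{\rm op}\le1$. Consider the scalar function
$$\psi_Q(u)=\langle g_t-\nabla f(W_t-uO_t),Q\rangle .$$
It satisfies $\psi_Q(0)=0$ and $\psi_Q'(0)=\nabla^2f(W_t)[Q,O_t]$. Assumption 3.3 gives $|\psi_Q''|\le s\|Q\|_{\rm F}\|O_t\|_{\rm F}^2\le sr^{3/2}$. By Taylor's theorem,
$$\psi_Q(u)\le u\,\nabla^2f(W_t)[Q,O_t]+\tfrac12sr^{3/2}u^2 .$$
Use this first with $Q=O_t$ inside (7), and then with $Q=\operatorname{polar}(g_t-g_{t+1})$ at $u=\eta$. The results are
$$\langle g_t,O_t\rangle\le\frac{f(W_t)-f(W_{t+1})}\eta+\frac{\eta J_t}2+\frac{sr^{3/2}\eta^2}6,\qquad\|g_t-g_{t+1}\|_*\le\eta\hat J_t+\frac{sr^{3/2}\eta^2}2 .$$
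Inserting both bounds into Theorem 4.2 completes the proof. ∎
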